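# A SHORT CONVERGENCE PROOF FOR A POTENTIAL-REDUCTION INTERIOR-POINT ALGORITHM IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang, Ma and Qian proved that a potential-reduction algorithm with Armijo line search is globally convergent for convex quadratic programming, provided that it starts from a strictly feasible primal-dual point and its centering parameters stay bounded away from one. We give a short, self-contained proof under the same assumptions. Each iteration lowers the exponential of twice the potential by at least a constant times a fixed power of the duality gap, and summing this inequality gives convergence of the gap to zero. No compactness argument is needed, and an explicit iteration bound follows.

**Key words:** convex quadratic programming, potential-reduction interior-point algorithm, Armijo rule, global convergence

## INTRODUCTION

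The problem treated here is

$$\min\ \tfrac12x^TQx+c^Tx\qquad\text{s.t. } Ax\le b,\ x\ge0, \tag{1}$$

where $Q$ is a symmetric positive semidefinite $n\times n$ matrix, $A$ is an $m\times n$ matrix, $b\in R^m$ and $c\in R^n$.

Primal-dual potential-reduction methods rest on the potential function of Tanabe (1988) and Todd and Ye (1990). Kojima, Mizuno and Yoshise (1991) proved polynomial complexity for monotone linear complementarity problems, with particular choices of the parameters and the stepsize. Kojima, Megiddo, Noma and Yoshise (1991) placed that method in a broader framework. Monteiro (1994) proved global convergence with Armijo's rule for linearly constrained convex programs. Related convergence theories for nonlinear problems were developed by Kojima, Noma and Yoshise (1994) and by Wang, Monteiro and Pang (1996).

Liang, Ma and Qian (2001) analyzed an Armijo method, Algorithm PR, for problem (1). Their proof follows the usual pattern for such methods. After establishing nonsingularity, descent and boundedness, it supposes that some accumulation point has a positive gap. It shows by compactness that this point is interior, passes to a limit of search directions, and derives a contradiction from the rejected stepsizes.

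We prove their main result (their Theorem 3) directly, for every strictly feasible starting point and all admissible parameters. One lemma exhibits an interval of stepsizes that the line search must accept, and one telescoping sum then drives the gap to zero.

Several ingredients are known. The estimates in the lemma are a coarse form of those of Kojima, Mizuno and Yoshise (1991); see also the exposition of Gordon (2012). The boundedness argument is standard and appears in Liang et al. (2001). Multiplicative forms of potential functions go back at least to Iri and Imai (1986). What we add is the one-step inequality (11), which replaces the limiting argument and which we have not found in earlier work.

Throughout, $N=n+m$, sums and products over $i$ run from $1$ to $N$, and vector inequalities are componentwise.

## THE ALGORITHM AND ITS LINE SEARCH

For $z=(x,y)\in R^N$, put

$$w=Mz+\begin{pmatrix}c\\ b\end{pmatrix},\qquad M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\qquad g(z)=z^Tw .$$

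The Karush-Kuhn-Tucker conditions, which characterize the solutions of (1), are

$$z\ge0,\qquad w\ge0,\qquad g(z)=0. \tag{2}$$

The off-diagonal blocks of $M$ cancel in its quadratic form, so

$$d^TMd\ge0\qquad\text{for all } d\in R^N. \tag{3}$$

Assume that $\Omega^0=\{z: z>0,\ w>0\}$ is nonempty. Fix $\gamma>N$, write $\kappa=\gamma-N$, and define the potential

$$p(z)=\gamma\log g(z)-\sum_i\log(z_iw_i),\qquad z\in\Omega^0 .$$

(The first term is misprinted as $\gamma\log(z)$ in Liang et al.) For a centering parameter $\sigma$, the search direction $d$ at $z$ solves the Newton system

$$w_id_i+z_i(Md)_i=\frac{\sigma g(z)}{N}-z_iw_i,\qquad i=1,\dots,N. \tag{4}$$

Given $\alpha\in(0,1)$, call a stepsize $\lambda>0$ *acceptable* if

$$z+\lambda d\in\Omega^0\quad\text{and}\quad p(z+\lambda d)-p(z)\le-\alpha\lambda(1-\sigma)\kappa . \tag{5}$$

**ALGORITHM PR** (Liang et al., 2001)

1. Fix $\alpha,\rho\in(0,1)$, $\bar\sigma\in[0,1)$, $\beta>0$ and $z^0\in\Omega^0$. Start with $k=0$.
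2. Choose any $\sigma_k\in[0,\bar\sigma]$, and compute $d^k$ from (4) with $z=z^k$ and $\sigma=\sigma_k$.
3. Take as $\lambda_k$ the first acceptable number among $\beta,\beta\rho,\beta\rho^2,\dots$, and put $z^{k+1}=z^k+\lambda_kd^k$.
4. Increase $k$ by one and return to Step 2.

The stopping test is left out so that the whole sequence can be studied.

For $z\in\Omega^0$, set

$$\pi_i=\frac{z_iw_i}{g(z)},\qquad \theta=\prod_i\pi_i .$$

The $\pi_i$ are positive and sum to one, so $0<\theta\le\pi_i\le1$. Moreover $p=\kappa\log g-\log\theta$, that is,

$$g(z)^\kappa=\theta\,e^{p(z)}. \tag{6}$$

The following lemma shows that the same number $\theta$ controls the line search.

**Lemma 1** Let $z\in\Omega^0$, $\sigma\in[0,\bar\sigma]$ and $\tau=(1-\alpha)(1-\bar\sigma)\kappa/(2\gamma)$. Then (4) has exactly one solution, and every $\lambda\in(0,\tau\theta^2]$ is acceptable.

**Proof** For $d\in R^N$, put

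$$r_i=\frac{d_i}{z_i},\qquad s_i=\frac{(Md)_i}{w_i},\qquad S=\sum_i(r_i^2+s_i^2).$$

The step $\lambda d$ multiplies $z_i$ by $1+\lambda r_i$ and $w_i$ by $1+\lambda s_i$. After division by $z_iw_i$, system (4) reads

$$r_i+s_i=\frac{\sigma}{N\pi_i}-1 . \tag{7}$$

By (3), $\sum_i\pi_ir_is_i=d^TMd/g(z)\ge0$. Hence, for every $d$,

$$\theta S\le\sum_i\pi_i(r_i+s_i)^2 . \tag{8}$$

In particular, $r+s=0$ forces $d=0$, so the square linear system (7) has exactly one solution. For that solution, (8) gives

$$\theta^2S\le\sum_i\Big(\pi_i-\frac\sigma N\Big)^2=\sum_i\pi_i^2-\frac{\sigma(2-\sigma)}N\le1 . \tag{9}$$

Let $0<\lambda\le\tau\theta^2$. Since $\tau<\frac12$ and $\theta\le 1$, (9) yields $|\lambda r_i|,|\lambda s_i|\le\frac12$, so $z+\lambda d\in\Omega^0$. Using $\log t\le t-1$ for $t>0$, and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain

$$\begin{aligned}
p(z+\lambda d)-p(z)&=\gamma\log\Big(\sum_i\pi_i(1+\lambda r_i)(1+\lambda s_i)\Big)-\sum_i\log\big((1+\lambda r_i)(1+\lambda s_i)\big)\\
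&\le\lambda\sum_i(\gamma\pi_i-1)(r_i+s_i)+\lambda^2\Big(\gamma\sum_i\pi_ir_is_i+S\Big).
\end{aligned}$$

By (7) and the Cauchy-Schwarz inequality $\sum_i1/\pi_i\ge N^2$, the coefficient of $\lambda$ is

$$\gamma(\sigma-1)+N-\frac\sigma N\sum_i\frac1{\pi_i}\le-(1-\sigma)\kappa .$$

By (9), the coefficient of $\lambda^2$ is at most $(\gamma+1)S\le2\gamma/\theta^2$. Therefore

$$p(z+\lambda d)-p(z)\le-\lambda(1-\sigma)\kappa+2\gamma\tau\lambda\le-\alpha\lambda(1-\sigma)\kappa. \qquad\square$$

Thus Step 2 defines $d^k$ uniquely, and Step 3 ends after finitely many trials.

## CONVERGENCE

Put

$$\delta=\min\big\{\tfrac12,\ \alpha(1-\bar\sigma)\kappa\min\{\beta,\rho\tau\}\big\}>0 .$$

**Theorem 1** Let $Q$ be symmetric positive semidefinite and $\gamma>n+m$. For any $z^0\in\Omega^0$ and any parameters allowed in Algorithm PR, the sequence $\{z^k\}$ is bounded, $g(z^k)\to0$, and each accumulation point satisfies (2). Moreover,

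$$\sum_{k=0}^\infty g(z^k)^{2\kappa}\le\frac{e^{2p(z^0)}}{\delta}. \tag{10}$$

**Proof** Write $p_k,g_k,\theta_k,w^k$ for the values at $z^k$. Either $\lambda_k=\beta$, or $\lambda_k/\rho$ was rejected and so exceeds $\tau\theta_k^2$ by Lemma 1. In both cases $\lambda_k\ge\min\{\beta,\rho\tau\}\theta_k^2$, and (5) gives $p_{k+1}\le p_k-\delta\theta_k^2$. Since $e^{-2t}\le1-t$ for $0\le t\le\frac12$, identity (6) yields

$$e^{2p_{k+1}}\le e^{2p_k}(1-\delta\theta_k^2)=e^{2p_k}-\delta g_k^{2\kappa}. \tag{11}$$

Summing over $k$ proves (10), and hence $g_k\to0$.

By (3), $(z^k-z^0)^T(w^k-w^0)\ge0$. Expanding and using $(z^0)^Tw^k\ge0$, we get

$$(w^0)^Tz^k\le g_0+g_k .$$

The right side is bounded, while $w^0>0$ and $z^k>0$, so $\{z^k\}$ is bounded. Finally, $z^k>0$, $w^k>0$ and $g_k\to0$ give (2) at every accumulation point by continuity. $\square$

Consequently, accumulation points exist, and the $x$-part of each one solves (1).

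## COMMENTS

We close with three comments on the proof and its scope.

1. A compactness proof, even when streamlined, needs nonsingularity and descent, and then three further facts: compactness of $\{z\in\Omega^0:p(z)\le p(z^0),\ g(z)\ge\varepsilon\}$, continuity of the direction in $(z,\sigma)$, and a locally uniform expansion of $p$. Here nonsingularity, descent and the stepsize bound come from one computation based on (8). The three further facts and the argument by contradiction are not needed.

2. By (10), at most $e^{2p(z^0)}/(\delta\varepsilon^{2\kappa})$ iterates have $g(z^k)>\varepsilon$. This bounds the running length of the algorithm under the stopping rule $g(z^k)\le\varepsilon$. The constant $\delta$ depends only on $N$ and the parameters of the algorithm, not on $Q$, $A$, $b$ or $c$. The bound is much weaker than the polynomial bounds known for specially chosen parameters, but it holds for all admissible choices, including $\sigma_k=0$.

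3. Only (3) was used about $M$, so Theorem 1 also holds for every monotone linear complementarity problem with a strictly feasible starting point. The proof uses the fact that $w$ is affine in $z$, and it does not cover the nonlinear problems treated in the works cited in the introduction.

## References

Gordon, G. J., 2012. Fast solutions to projective monotone linear complementarity problems. arXiv:1212.6958.

Iri, M. and Imai, H., 1986. A multiplicative barrier function method for linear programming. *Algorithmica*, **1**: 455–482.

Kojima, M., Megiddo, N., Noma, T. and Yoshise, A., 1991. A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer, Berlin.

Kojima, M., Mizuno, S. and Yoshise, A., 1991. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. *Mathematical Programming*, **50**: 331–342.

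Kojima, M., Noma, T. and Yoshise, A., 1994. Global convergence in infeasible-interior-point algorithms. *Mathematical Programming*, **65**: 43–72.

Liang, X.-M., Ma, L.-H. and Qian, J.-X., 2001. Solving convex quadratic programming by potential-reduction interior-point algorithm. *Journal of Zhejiang University (Science)*, **2**(1): 66–70.

Monteiro, R. D. C., 1994. A globally convergent primal-dual interior point algorithm for convex programming. *Mathematical Programming*, **64**: 123–147.

Tanabe, K., 1988. Centered Newton method for mathematical programming. In: System Modelling and Optimization. Springer, Berlin, p. 197–206.

Todd, M. J. and Ye, Y., 1990. A centered projective algorithm for linear programming. *Mathematics of Operations Research*, **15**: 508–529.

Wang, T., Monteiro, R. D. C. and Pang, J.-S., 1996. An interior point potential reduction method for constrained equations. *Mathematical Programming*, **74**: 159–195.
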